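# CTL Model Update by Transition Changes Alone: A Tight Doubly Exponential Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** When new states may be added, a Kripke model can be updated to satisfy any satisfiable CTL formula $\phi$ with $2^{O(|\phi|)}$ primitive operations. We study updates of finite, total Kripke models that only add and remove transitions. If such an update exists, then there is one that modifies the transitions of at most $2^{2^{O(|\phi|)}}$ states. We prove that this bound is optimal up to the constant in the top exponent, already for formulas of temporal depth two with three eventualities. With at most two eventualities, the bound drops to $2^{O(|\phi|)}$. We also give an algorithm that finds an admissible update of this kind, whenever one exists, in time linear in the model and triply exponential in the formula. Finally, we show that the existence of such an update can be decided in time polynomial in the model and doubly exponential in the formula if and only if EXP = NEXP.

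## 1. Introduction

A model checker reports whether a Kripke model satisfies a temporal specification. When the answer is negative, model update looks for a nearby model that does satisfy it. Zhang and Ding (2008) formalized this task for Computation Tree Logic (CTL) through five primitive operations. PU1 and PU2 add and remove a transition, PU3 relabels a state, and PU4 and PU5 add and remove a state. An updated model is *admissible* if its changes are minimal.

The states of a system and their labels are often given in advance, so that only PU1 and PU2 are available. This paper determines the worst-case cost of that restriction.

### 1.1 Motivation

Repair by transition changes goes back to Buccafurri, Eiter, Gottlob, and Leone (1999). Attie and Saklawi (2007) proved that repair by deletion is NP-complete, and they handled additions by enlarging the model beforehand. Their hardness theorem treats the model and the formula together as input. It does not determine how the cost depends on a short specification of a large model.

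Zhang and Ding (2008, Section 5.2) regard PU1 and PU2 as the inexpensive operations. They state, as an Observation supported by an informal argument, that an admissible model obtained through these two operations is computable in polynomial time. For their general algorithm they state the bound $O(2^{|\phi|}\cdot|\phi|^2\cdot(|S|+|R|)^2)$ in their Theorem 8.

The small model theorem also suggests a single exponential. Every satisfiable CTL formula has a model with $2^{O(|\phi|)}$ states (Emerson & Halpern, 1985), and Lück (2015) gives matching lower bounds, together with bounds for many fragments. However, the Emerson–Halpern construction makes several copies of a state in order to fulfil eventualities in turn. An update by PU1 and PU2 cannot copy states. We show that a shortage of states with one label can force the use of twice as many states with another, and that this effect can be repeated through exponentially many labels. We know of no earlier super-exponential lower bound on the size of a CTL repair.

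### 1.2 Contributions of This Paper

The results below concern updates by PU1 and PU2 on finite models with total transition relations. An *eventuality* is an AF, EF, AU or EU subformula of the negation normal form.

1. We determine how many states must have their transitions modified in the worst case (Theorems 1 and 2). The main result is an unconditional doubly exponential lower bound for formulas with three eventualities. Three is the least number for which this happens.
2. We compute an admissible update, or report that none exists, in linear time for every fixed formula (Theorem 3). Thus Zhang and Ding's Observation holds when the formula is fixed.
3. For the existence problem, we identify exactly when one exponential can be removed from the dependence on the formula, allowing any polynomial in the size of the model (Theorems 4 and 5).

| | At most two eventualities | Three or more |
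|---|---|---|
| States modified, worst case | $2^{\Theta(\lvert\phi\rvert)}$ | $2^{2^{\Theta(\lvert\phi\rvert)}}$ |
| Dependence of the algorithm on $\lvert\phi\rvert$ | doubly exponential | triply exponential |
| One exponential can be removed iff | P = NP | EXP = NEXP |

Section 2 fixes the notation, and Section 3 introduces a combinatorial form of the problem. Sections 4 and 5 prove the size bounds and the computational results. Section 6 lists remaining questions.

## 2. Preliminaries

### 2.1 CTL Syntax and Semantics

A Kripke model is a triple $M=(S,R,L)$, where $S$ is finite and every state has an $R$-successor. We put $|M|=|S|+|R|$. We use the standard semantics of CTL and its linear-time labeling algorithm (Clarke, Grumberg, & Peled, 1999). The length $|\phi|$ counts symbols, and an atom is one symbol. Atoms that do not occur in $\phi$ are ignored.

We push negations down to the atoms, using the release operator R dual to U. We read AF and EF as until formulas, and AG and EG as release formulas. Let $\Phi$ be the set of subformulas of the result, so that $|\Phi|=O(|\phi|)$. The until formulas in $\Phi$ are the *eventualities* of $\phi$.

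The *type* $tp(s)$ of a state is the set of members of $\Phi$ true at $s$. An until formula with body $\alpha\,\mathrm U\,\beta$ is *pending* in a type $t$ if it belongs to $t$ and $\beta\notin t$. A release formula with body $\alpha\,\mathrm R\,\beta$ is pending in $t$ if it belongs to $t$ and $\alpha\notin t$. Define

$$All(t)=\{\alpha\mid \mathrm{AX}\alpha\in t\}\cup\{\text{A-formulas pending in }t\},$$
$$Some(t)=\{\alpha\mid \mathrm{EX}\alpha\in t\}\cup\{\text{E-formulas pending in }t\}.$$

The following is a form of the standard lemma on Hintikka structures (Emerson & Halpern, 1985).

**Lemma 1.** *Let types be computed in a Kripke model $N$. Let $N'$ be a Kripke model on a subset of its states, with the same labels. Suppose that in $N'$:*

1. *$All(tp(s))\subseteq tp(s')$ for every transition $(s,s')$;*
2. *each member of $Some(tp(s))$ lies in the type of some successor of $s$;*
3. *no AU formula is pending at all states of a cycle;*
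4. *if an EU formula $\eta$ is pending at $s$, then some path from $s$ through states whose types contain $\eta$ reaches a state where $\eta$ is not pending.*

*Then every state $s$ of $N'$ satisfies all of $tp(s)$ in $N'$.*

**Proof:** We use induction on formulas. Literals and Boolean connectives are immediate, and conditions 1 and 2 handle AX and EX. An until or release formula that belongs to a type without being pending holds by the induction hypothesis. A pending until formula has $\alpha$ in the type, and a pending release formula has $\beta$ in the type. Conditions 1 and 2 propagate a pending formula along all paths or along some path, as its quantifier requires. This settles release formulas. Conditions 3 and 4 ensure that until formulas are fulfilled. □

### 2.2 Updates by Transition Changes

Following Zhang and Ding, we record the initial state as a transition from a dummy state $\sharp$, so that moving it counts as a change.

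**Definition 1 (Solution).** Let $M=(S,R,L)$ and $s_0\in S$. A *solution* for $(M,s_0,\phi)$ is a pair $(M',s_0')$ such that $M'=(S,R',L)$ is a Kripke model and $(M',s_0')\models\phi$. Its *difference* $\Delta$ is the symmetric difference of $R\cup\{(\sharp,s_0)\}$ and $R'\cup\{(\sharp,s_0')\}$. It *touches* $s\in S$ if $s$ has different sets of successors in $R$ and $R'$.

In Zhang and Ding's closeness ordering (their Definition 4), a model at least as close to $M$ as a solution also has state set $S$ and labeling $L$. On such models the ordering is inclusion of differences. Hence a solution is admissible exactly when its difference is inclusion-minimal among solutions. Our proofs also work if $s_0'=s_0$ is required.

## 3. Request Systems

To solve an update, we must give each reachable state suitable successors without creating a cycle that postpones an eventuality forever. The next definition isolates this task.

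**Definition 2 (Request system).** A *request system* has a finite set $T$ of types, a root type $t_0$, and colours $0,\dots,d-1$, where $d\ge1$. Each type has a finite list of *requests* $(U,I)$, where $U\subseteq T$ and $I$ is a set of colours. A *realization* is a finite directed multigraph with typed nodes such that:

1. some node has type $t_0$;
2. each node has one outgoing edge for each request $(U,I)$ of its type, and this edge carries the colours $I$ and ends at a node with type in $U$;
3. no colour is carried by all edges of a cycle.

A realization *fits* a *supply* $\sigma:T\to\mathbb N$ if it has at most $\sigma(t)$ nodes of each type $t$.

By condition 3, for each colour $c$ there is an injective numbering $\rho_c$ of the nodes that strictly decreases along the edges carrying $c$. We call it a *rank*.

**Example 1.** Let the root type $H$ have the request $(\{P,Q\},\{0,1\})$. Let $P$ have the request $(\{H\},\{0\})$, and let $Q$ have the request $(\{H\},\{1\})$. With only one node of type $H$, either choice closes a forbidden cycle. With two such nodes, the cycle $H\to P\to H\to Q\to H$ is a realization. □

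We now express request systems as update problems. Let $e$ abbreviate $e_1\vee\dots\vee e_{13}$, and put

$$\theta_{n,d}=\mathrm{AG}\Big(\bigwedge_{r=1}^{n}\big[(b_r\to \mathrm{AX}\,a_r)\wedge(\neg b_r\to \mathrm{AX}\,\neg a_r)\big]\wedge(e\to \mathrm{EX}\,\neg e)\wedge\Big(\neg e\to\bigwedge_{k=1}^{13}\mathrm{EX}\,e_k\Big)\wedge\bigwedge_{c<d}\mathrm{AF}\,p_c\Big).$$

This formula has length $O(n+d)$, temporal depth two, and $d$ eventualities.

**Lemma 2.** *Let $G$ be a request system with $d$ colours, at most $2^n$ types, and at most 12 requests per type. Let $\sigma$ be a supply with $\sigma(t_0)\geq1$. In time polynomial in $|G|+n+\sum_t\sigma(t)$, one can construct $(M,s_0)$ whose transition graph is a single cycle and such that:*

1. *if $G$ has a fitting realization, then $(M,s_0,\theta_{n,d})$ has a solution with initial state $s_0$;*
2. *every solution yields a fitting realization whose nodes are states that have gained a transition.*

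**Proof:** Pad every request list to length 13 with copies of $(\{t_0\},\emptyset)$. This does not affect which node sets can be realized. Give the types distinct $n$-bit codes. The model has two kinds of states.

- For each type $t$, there are $\sigma(t)$ *node states*. Both their $a$-bits and their $b$-bits spell the code of $t$, and all other atoms are false.
- For each type $t$, each $k\le13$, and each $t'\in U$, where $(U,I)$ is the $k$-th request of $t$, there are $\sigma(t)$ *edge states* of kind $(t,k,t')$. Their $a$-bits spell $t$ and their $b$-bits spell $t'$. The other true atoms are $e_k$ and the $p_c$ with $c\notin I$.

Arrange all states in one cycle, and let $s_0$ be a node state of type $t_0$.

For part 1, place the realization on distinct node states, with a root node at $s_0$. Subdivide each edge by its own edge state of the appropriate kind. Unused states keep their transitions and are unreachable. The next-state conjuncts of $\theta_{n,d}$ hold by construction. A reachable cycle avoiding $p_c$ would give a cycle of the realization carrying $c$, so the AF conjuncts hold as well.

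For part 2, take the reachable node states of a solution. There is at least one, because every reachable edge state has a node state as a successor. Let $v$ be a reachable node state of type $t$. For each $k$, it has a successor satisfying $e_k$, which must be of some kind $(t,k,t')$. That state has a node state as a successor, necessarily of type $t'$. Use this node state to answer the $k$-th request of $v$.

The thirteenth request supplies a root node. A cycle carrying $c$ would violate $\mathrm{AG\,AF}\,p_c$. Finally, $v$ has at least 13 successors, whereas it had only one in $M$. □

## 4. Semantic Properties

### 4.1 Upper Bounds

We first shrink a realization without exceeding its supply. The proof combines filtration (Fischer & Ladner, 1979) with the cyclic treatment of eventualities used by Emerson and Halpern. The additional step is to protect the nodes that are too scarce to be copied.

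**Lemma 3.** *If a request system with $m$ types and $d$ colours has a realization fitting $\sigma$, then it has one with at most $(2+d2^d)^m$ nodes.*

**Proof:** Take a fitting realization $V$ with the fewest nodes, and fix ranks $\rho_c$. Let $K$ be any set of nodes that contains a root node.

For $x\in K$, a type $t$ and a set of colours $J$, define $V(x,t,J)$ as follows. It consists of the nodes of type $t$ reached from $x$ by a nonempty path that stays outside $K$ after $x$ and whose edges have exactly the colours $J$ in common.

We build a new graph. Its nodes are those of $K$, together with a node $(x,t,J,c)$ of type $t$ for each colour $c$ and each nonempty $V(x,t,J)$. The *representative* of $(x,t,J,c)$ is the member of $V(x,t,J)$ with least $\rho_c$. A node of $K$ represents itself.

To answer a request $(U,I)$ of a node, consider the corresponding edge of its representative. Suppose it ends at $v'$, of type $t'$. If $v'\in K$, the new edge ends at $v'$. Otherwise:

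- from $x\in K$, it ends at $(x,t',I,0)$;
- from $(x,t,J,c)$, it ends at $(x,t',J\cap I,c')$, where $c'=c$ if $c\in I$, and $c'=c+1\bmod d$ if not.

In both cases $v'$ belongs to the set that defines the target, so the target exists.

Suppose that every edge of some new cycle carries the colour $b$. If the cycle avoids $K$, its last coordinate never advances past $b$. That coordinate therefore has a constant value $c$, and all edges of the cycle carry $c$. The $\rho_c$-values of the representatives then decrease strictly around the cycle, which is impossible.

If the cycle meets $K$, let $x$ and $y$ be consecutive visits to $K$. Either $x\to y$ is an old edge, or $y$ is preceded by a node $(x,t,J,c)$ with $b\in J$. In the second case, $V$ has a path carrying $b$ from $x$ through the representative of that node to $y$. So $\rho_b(x)>\rho_b(y)$ in both cases, which is again impossible around a cycle. Hence the new graph is a realization.

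Now order the types by their numbers of nodes in $V$, say $n_1\le\dots\le n_m$. Let $K_r$ consist of one fixed root node and all nodes of the first $r$ types. For $K=K_r$, the new realization has the same number of nodes of each of these $r$ types, and at most $1+|K_r|d2^d$ nodes of every other type.

If $n_{r+1}>1+|K_r|d2^d$, the new realization fits $\sigma$ and is smaller than $V$, a contradiction. Therefore $|K_{r+1}|\le(2+d2^d)|K_r|$. Since $|K_0|=1$ and $K_m$ contains every node, the bound follows. □

With two colours, this repeated multiplication can be avoided.

**Lemma 4.** *If a request system with $m$ types and two colours has a realization fitting $\sigma$, then it has one with at most $4m^3$ nodes.*

**Proof:** For each occurring type and each colour $c$, call the node of that type with least $\rho_c$ its *$c$-anchor*. There are at most $2m$ anchors. Call an edge *double* if it carries both colours.

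Redirect every other edge to an anchor of its target's type, choosing the $c$-anchor if the edge carries $c$. The ranks remain valid. Then retain only the nodes reachable from an anchor by a possibly empty path of double edges. These nodes form a realization.

Let $\mu_c(v)$ be the least $\rho_c$-value of an anchor from which $v$ is reachable in this way. We have $\mu_c(v)\ge\rho_c(v)$, with equality when $v$ is an anchor. Along a double edge, $\mu_c$ does not increase. Along an edge $v\to a$ carrying only $c$, it strictly decreases, since $\mu_c(a)=\rho_c(a)<\rho_c(v)\le\mu_c(v)$.

Group the nodes by their type and their values of $\mu_0$ and $\mu_1$. There are at most $m(2m)^2$ groups. Keep the node with least $\rho_0$ in each group, and redirect each edge of a kept node to the kept node of its target's group.

The behaviour of $\mu_c$ along edges is unchanged, so a cycle carrying $c$ must consist of double edges. But $\rho_0$ still decreases along double edges. Hence no such cycle exists. □

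Let $\phi$ have $d$ eventualities, and let $m=2^{|\Phi|}$. Put

$$\tau(\phi)=\begin{cases}4m^3=2^{O(|\phi|)}&\text{if }d\le2,\\ (2+d2^d)^m=2^{2^{O(|\phi|)}}&\text{if }d\geq3.\end{cases}$$

**Theorem 1.** *If $(M,s_0,\phi)$ has a solution, then it has one with the same initial state and at most $\tau(\phi)$ reachable states. It also has an admissible solution that touches at most $\tau(\phi)$ states.*

**Proof:** Let $(N,s')$ be a solution. We define a request system whose types are those occurring in $N$, with root type $tp(s')$. Its colours are the eventualities, padded with unused colours if there are fewer than two.

Let $F(t)$ be the set of types that contain $All(t)$, and let $I(t)$ be the set of AU formulas pending in $t$. Give $t$ the request $(F(t),I(t))$. For each $\gamma\in Some(t)$, give it a further request with targets $\{t'\in F(t)\mid\gamma\in t'\}$. This request has the colours $I(t)$, and also the colour $\gamma$ if $\gamma$ is an EU formula pending in $t$.

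Choosing successors in $N$ gives a realization on $S$, provided that for a pending EU formula we follow a shortest witnessing path. Let $\sigma(t)$ be the number of states of type $t$. By Lemmas 3 and 4, there is a fitting realization with at most $\tau(\phi)$ nodes. Place its nodes on distinct states of the same types, with a root node at $s'$.

The resulting Kripke model meets conditions 1–3 of Lemma 1 directly. For condition 4, follow the edges carrying $\eta$, which cannot form a cycle. Hence $\phi$ holds at $s'$.

Give all unused states their transitions from $R$. We obtain a solution that reaches and touches at most $\tau(\phi)$ states. Among the solutions whose difference is contained in that of this solution, an inclusion-minimal one is admissible and touches no further state. □

The first case of the bound is optimal up to the constant in the exponent. To see this, apply Lemma 2 with $d=2$ to a chain of $2^n$ types, each with supply one and each requesting the next.

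### 4.2 The Lower Bound for Three Eventualities

We construct a system with three colours and $O(h)$ types in which every fitting realization has at least $2^h$ nodes. The nodes of each level are organized into *cells*. Some paths traverse the cells in increasing order and others in decreasing order. An edge that shares a colour with paths of both directions cannot leave its cell without closing a forbidden cycle. This lets us split every cell in two and repeat the argument. The use of a tight cardinality bound to exclude unintended copies is familiar from Tobies (2000).

Throughout, the indices $i$ and $j$ range over $\mathbb Z_6$. A request or edge of *link* $j$, written $\to_j$, carries the colours $j\bmod3$ and $(j+1)\bmod3$. An *$i$-path* uses only the links $i-1$ and $i$. All its edges carry the colour $i\bmod3$, so a realization has no $i$-cycle.

The system $H_h$ has the following types:

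- a root, with supply one;
- $In_j^\ell$ and $Out_j^\ell$ for $0\le\ell\le h$, each with supply $2^\ell$;
- $X_i^\ell$, $Y_i^\ell$ and $Z_i^\ell$ for $0\le\ell<h$, each with supply $2^\ell$.

There are $30h+13$ types. The root has a colourless request for each $In_j^0$. The remaining requests are listed below, with $j\in\{i-1,i\}$ in (R2) and (R4).

- (R1) $In_j^\ell\to_j Out_j^\ell$.
- (R2) $In_j^\ell\to_j W$ and $W\to_j Out_j^\ell$, for each $W\in\{X_i^\ell,Y_i^\ell,Z_i^\ell\}$.
- (R3) $X_i^\ell\to_{i-1}Y_i^\ell$ and $Y_i^\ell\to_i Z_i^\ell$.
- (R4) $Z_i^\ell\to_j In_j^{\ell+1}$.
- (R5) $Out_j^{\ell+1}\to_j\{X_j^\ell,X_{j+1}^\ell\}$.

Only (R5) offers a choice of target type. No type has more than seven requests.

The cells of level $\ell$ are the words $w\in\{0,1\}^\ell$. Let $<_i$ be the lexicographic order when $i$ is odd, and its reverse when $i$ is even. Writing $\bar i$ for $i\bmod2$, we have $w\,\overline{i+1}<_i w\,\bar i$.

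**Definition 3 (Ordered level).** Level $\ell$ of a realization is *ordered* if the nodes of each type $In_j^\ell$ and $Out_j^\ell$ can be indexed bijectively by the cells, as $in_j(w)$ and $out_j(w)$, so that the following holds. Whenever $w<_iw'$ and $j,j'\in\{i-1,i\}$, there is an $i$-path from $out_j(w)$ to $in_{j'}(w')$.

We say that a set $U$ of types is *attached at $i$* on level $\ell$ if its total supply is $2^\ell$ and, for both $j\in\{i-1,i\}$, there are requests $In_j^\ell\to_jU$ and $W\to_jOut_j^\ell$ for all $W\in U$. Thus each of $\{X_i^\ell\}$, $\{Y_i^\ell\}$ and $\{Z_i^\ell\}$ is attached at $i$.

The next two lemmas apply to $H_h$ and to any system obtained from it by adding types and requests.

**Lemma 5.** *Suppose that level $\ell$ of a fitting realization is ordered. Then the following hold on that level.*

1. *Every path of link-$j$ edges from $in_j(w)$ to a node of type $Out_j^\ell$ ends at $out_j(w)$.*
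2. *If $U$ is attached at $i$, its nodes can be indexed bijectively as $u(w)$ so that $in_j(w)\to_ju(w)\to_jout_j(w)$ for both $j\in\{i-1,i\}$.*
3. *If each of $U$ and $U'$ is attached at $j$ or at $j+1$, then every path of link-$j$ edges from $u(w)$ to $u'(w')$ has $w=w'$.*

**Proof:** For part 1, suppose that the path ends at $out_j(w')$ with $w'\ne w$. The orders $<_j$ and $<_{j+1}$ are opposite, so $w'<_iw$ for some $i\in\{j,j+1\}$. The $i$-path from $out_j(w')$ to $in_j(w)$ then closes an $i$-cycle.

For part 2, let $u_j(w)$ be the node that answers the request of $in_j(w)$ for $U$. By part 1, its own request for $Out_j^\ell$ is answered by $out_j(w)$. So $u_j$ is injective, and the supply makes it a bijection.

Suppose that $u_{i-1}(w)=u_i(w')=u$. If $w<_iw'$, there is an $i$-cycle through $u$, $out_{i-1}(w)$ and $in_i(w')$. If $w'<_iw$, there is one through $u$, $out_i(w')$ and $in_{i-1}(w)$. Hence $w=w'$, and the two bijections agree.

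For part 3, extend the path to one from $in_j(w)$ to $out_j(w')$ and apply part 1. □

**Lemma 6.** *In every fitting realization, all levels $0,\dots,h$ are ordered.*

**Proof:** Level 0 is ordered by the requests of the root, (R1), and the supply. Suppose that level $\ell<h$ is ordered. Lemma 5(2) indexes the nodes of types $X_i^\ell,Y_i^\ell,Z_i^\ell$ as $x_i(w),y_i(w),z_i(w)$. By (R3) and Lemma 5(3),

$$x_i(w)\to_{i-1}y_i(w)\to_iz_i(w).\tag{1}$$

Fix $j$, and let $\{i,i'\}=\{j,j+1\}$. Starting at $z_i(w)$, follow the link-$j$ requests (R4), (R1) and (R5). By Lemma 5(3), we arrive at $x_i(w)$ or at $x_{i'}(w)$. Arriving at $x_i(w)$ would close an $i$-cycle with (1). So we arrive at $x_{i'}(w)$, and we name the intermediate nodes as follows:

$$z_i(w)\to_j in_j(w\bar i)\to_j out_j(w\bar i)\to_j x_{i'}(w).\tag{2}$$

Either intermediate node determines the endpoint of (2), and hence determines $w$ and $i$. So different cells of level $\ell+1$ receive different nodes. The supply is $2^{\ell+1}$, so these are all the nodes of the two types.

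It remains to provide the $i$-paths. Let $j,j'\in\{i-1,i\}$. For the two halves of one cell $w$, (1) and (2) give

$$out_j(w\,\overline{i+1})\to x_i(w)\to y_i(w)\to z_i(w)\to in_{j'}(w\,\bar i).$$

Now let $w<_iw'$, and let $b,b'$ be bits. By (2) and Lemma 5(2), link-$j$ edges lead from $out_j(wb)$ to $out_j(w)$. Likewise, link-$j'$ edges lead from $in_{j'}(w')$ to $in_{j'}(w'b')$. Join these two paths by the $i$-path given on level $\ell$. □

We must still show that a fitting realization exists. Let $\Gamma_h$ be the graph described in the proof above. It has a root, and for each other type it has one node per cell of that type's level. Its edges are those from the root, those of (R1) and (R2) within each cell, and those in (1) and (2).

**Lemma 7.** *$\Gamma_h$ is a fitting realization of $H_h$. Moreover, for cells $w,w'$ of level $h$, if an $i$-path leads from an out-node of $w$ to an in-node of $w'$, then $w<_iw'$.*

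**Proof:** All requests are answered, and the supply is respected. The colour $i\bmod3$ occurs on the two pairs of links $\{i-1,i\}$ and $\{i+2,i+3\}$. Each node meets at most two links, and they are consecutive, so no node meets both pairs. It therefore suffices to exclude $i$-cycles for every $i$.

We prove this together with the second assertion by induction on $h$. Both are clear for $\Gamma_0$, whose out-nodes have no outgoing edges.

The graph $\Gamma_{h+1}$ is obtained from $\Gamma_h$ by adding one *block* for each cell $w$ of level $h$. The block consists of the $x$-, $y$- and $z$-nodes of $w$, and the in- and out-nodes of $w0$ and $w1$. It is entered only from in-nodes of $w$ and left only to out-nodes of $w$. By induction, an $i$-path that leaves the block of $w$ and next enters the block of $w'$ has $w<_iw'$.

Within a block, every edge of link $i-1$ or $i$ goes forward in the following list, where $j\in\{i-1,i\}$:

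$$y_{i-1};\quad z_{i\pm1};\quad in_j(w\,\overline{i+1});\quad out_j(w\,\overline{i+1});\quad x_i;\quad y_i;\quad z_i;\quad in_j(w\bar i);\quad out_j(w\bar i);\quad x_{i\pm1};\quad y_{i+1}.$$

So an $i$-cycle cannot stay in one block or pass between blocks. By induction, it cannot stay in $\Gamma_h$ either.

Finally, consider an $i$-path from an out-node to an in-node of level $h+1$. If it stays in one block, the list shows that it goes from $w\,\overline{i+1}$ to $w\bar i$. Otherwise it ends in a strictly later block. In both cases its cell increases in the order $<_i$. □

**Theorem 2.** *For every $n\ge1$, there are a formula $\phi_n$ of length $O(n)$, with temporal depth two and three eventualities, and a model $(M_n,s_0)$ consisting of one cycle of $O(2^{2^n})$ states, such that:*

1. *$(M_n,s_0)$ can be updated to satisfy $\phi_n$ by PU1 and PU2;*
2. *every such update adds transitions at $2^{2^n}$ or more states;*
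3. *if PU4 is also allowed, there is an admissible update that uses $2^{O(n)}$ operations.*

**Proof:** Let $h=2^n$. The system $H_h$ has $30h+13\le2^{n+6}$ types and total supply $O(2^h)$, and each request has at most two target types. Apply Lemma 2 with $\phi_n=\theta_{n+6,3}$. The resulting model has $O(2^h)$ states. Lemma 7 gives part 1. By Lemma 6, every fitting realization has $2^h$ nodes of type $In_0^h$, which gives part 2.

For part 3, the conjunction of $\phi_n$ with the literals true at $s_0$ is satisfiable. By the small model theorem, it has a model with $2^{O(n)}$ states. Add a copy of that model, and replace the single transition of $s_0$ by transitions to the successors of the copy's initial state. This takes $2^{O(n)}$ operations and makes $\phi_n$ true at $s_0$. A minimal update below this one uses no more operations. □

Thus forbidding new states and relabelings can increase the cost of a repair exponentially. In these examples, a constant fraction of the whole model has to be modified.

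## 5. Computational Properties

### 5.1 An Update Algorithm

Theorem 1 confines the added transitions to a set of states whose size depends only on $\phi$. Admissibility needs a further argument, because arbitrarily many old transitions may leave this set and we must decide which of them to keep.

**Theorem 3.** *There is an algorithm that returns an admissible solution for $(M,s_0,\phi)$, or reports that no solution exists, in time $2^{2^{2^{O(|\phi|)}}}\cdot|M|$. If $\phi$ has at most two eventualities, it runs in time $2^{2^{O(|\phi|)}}\cdot|M|$.*

**Proof:** Let $K$ contain $s_0$ and $\tau(\phi)$ states of each label, or all states of that label if there are fewer. Then $k=|K|\le1+2^{|\phi|}\tau(\phi)$. Call a solution *local* if its initial state is in $K$, its added transitions lie in $K\times K$, and its removed transitions start in $K$.

If any solution exists, a local one exists. Indeed, we may copy the reachable part given by Theorem 1 onto states of $K$ with the same labels, and leave the other states as in $M$. Locality is preserved when the difference shrinks. Hence a local solution with least $|\Delta|$ is admissible.

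The algorithm enumerates all choices of:

- an initial state in $K$;
- a transition relation within $K\times K$;
- a set $tp(s)\subseteq\Phi$ for each $s\in K$;
- a linear order $\prec_\eta$ on $K$ for each AU formula $\eta$.

For each choice, the states outside $K$ keep their transitions. We compute their types with the labeling algorithm, holding the values on $K$ fixed. An old transition $(s,s')$ with $s\in K$ and $s'\notin K$ is kept exactly when it passes two tests.

1. $All(tp(s))\subseteq tp(s')$.
2. Let $\eta$ be any AU formula pending at $s$. If a path from $s'$ first meets $K$ at $s''$, and $\eta$ is pending along it up to and including $s''$, then $s''\prec_\eta s$.

We check each candidate for totality and for $\phi$, and return a successful candidate with least $|\Delta|$. Every successful candidate is a local solution.

Let $N^*$ be a local solution with least $|\Delta|$. Consider the choice given by its initial state, its transitions within $K$, and its types. Choose $\prec_\eta$ to decrease along the paths of $N^*$ on which $\eta$ is pending. This is possible because such paths contain no cycle.

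For this choice, the types computed outside $K$ are those of $N^*$. Every transition of $N^*$ leaving $K$ passes both tests. So the candidate $N$ differs from $N^*$ at most by keeping more old transitions.

We apply Lemma 1 to $N$, with the types of $N^*$. Condition 1 follows from the first test, and conditions 2 and 4 are inherited from $N^*$. For condition 3, consider a cycle on which $\eta$ is pending. If it avoids $K$, it is a cycle of $N^*$, which is impossible. Otherwise its successive visits to $K$ decrease in $\prec_\eta$, which is also impossible. Thus $N$ is a solution with least $|\Delta|$ among local solutions.

There are $2^{O(k^2|\phi|)}$ choices. Each is processed in time $O(k|\phi|\cdot|M|)$, using one backward search for each $\eta$ and $s''$. The bounds on $\tau(\phi)$ give the stated running times. □

### 5.2 The Dependence on the Formula

We now ask whether one exponential can be removed from Theorem 3. We consider the existence of a solution. Lower bounds for this problem also apply to finding a solution when one is promised, because we can run a search algorithm up to its time bound and check its output.

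**Theorem 4.** *For formulas with at most two eventualities, the existence of a solution is decidable in time $2^{O(|\phi|)}\cdot|M|^{O(1)}$ if and only if $\mathrm P=\mathrm{NP}$.*

**Proof:** The problem is in NP, which gives one direction. For the other, take a CNF formula with clauses $C_1,\dots,C_r$. Introduce a type for each clause and each literal, and types $V_x,T_x,F_x$ for each variable $x$. Every supply is one, and the root is $C_1$. The requests are as follows.

- With both colours: $C_k$ requests $C_{k+1}$ if $k<r$; each clause requests one of its literals; and $V_x$ requests one of $T_x$ and $F_x$.
- With colour 0 only: the literal $x$ requests $V_x$, and $F_x$ requests $C_1$.
- With colour 1 only: the literal $\neg x$ requests $V_x$, and $T_x$ requests $C_1$.

A forbidden cycle arises exactly when some clause chooses a literal that is falsified by the choice at its variable. So a fitting realization exists exactly when the CNF formula is satisfiable. Lemma 2 produces a model of polynomial size and a formula $\theta_{n,2}$ of logarithmic length. The assumed algorithm would therefore decide satisfiability in polynomial time. □

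In particular, Zhang and Ding's Observation cannot give a polynomial algorithm for finding these updates when the formula is part of the input, unless P = NP. With three eventualities, the obstruction is one exponential higher.

**Theorem 5.** *The existence of a solution is decidable in time $2^{2^{O(|\phi|)}}\cdot|M|^{O(1)}$ if and only if $\mathrm{EXP}=\mathrm{NEXP}$. The "only if" direction holds already for the formulas $\theta_{n,3}$.*

**Proof:** *Sufficiency.* Whether a solution exists depends only on $\phi$, the label of $s_0$, and the number of states of each label. By Theorem 1, these numbers may be capped at $\tau(\phi)$. In binary, the resulting table has length $2^{O(|\phi|)}$. Deciding the problem from $\phi$ and such a table is in NEXP, since we can guess a transition relation and model check it. If EXP = NEXP, the stated bound follows.

*Necessity.* Fix a language in NEXP and an input of length $\nu$. We reduce membership to exponentially many update problems.

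**Step 1: A problem about words.** We use the standard two-track encoding of computations, familiar from Post's correspondence problem. Take a one-tape machine for the language. Consider the two-track words

$$[\varepsilon,\,c_0\#]\ [c_0'\#,\,c_1\#]\cdots[c_{r-1}'\#,\,c_r\#]\ [c_r'\#,\,\varepsilon].$$

Here $c_0$ is the initial configuration padded with blanks, $c_{k+1}$ is a successor of $c_k'$ of the same length, and $c_r'$ is accepting. The entry $\varepsilon$ denotes an empty track.

A finite automaton of size $O(\nu)$ recognizes these words. The input is accepted exactly when one of them has equal tracks. In that case there is such a word of length at most $2^h$, where $h$ is polynomial in $\nu$.

We may assume that the automaton has one initial state, with no incoming transitions, and one final state, with no outgoing transitions. By recording the parity of the position, we may also assume that no transition is a self-loop.

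Let $\Sigma$ consist of its transitions and a padding letter. We define morphisms on $\Sigma^*$, each sending a letter to one symbol or to $\varepsilon$.

- $f_0$ and $g_0$ are the identity.
- $f_2$ gives the source of a transition, erased if it is initial. Similarly, $g_2$ gives the target, erased if it is final.
- $f_4$ and $g_4$ give the two tracks of the letter read.

The last four morphisms erase the padding letter.

Call a vector $\pi:\Sigma\to\mathbb N$ *balanced* if it meets three conditions:

- its entries sum to $2^h$;
- it counts exactly one transition from the initial state and exactly one into the final state;
- for each $j\in\{0,2,4\}$ and each symbol $a$, it counts equally many letters with $f_j$-image $a$ and with $g_j$-image $a$.

Denote the common number in the last condition by $\pi_j(a)$.

We claim that the input is accepted exactly when some word $\omega\in\Sigma^*$ with balanced letter counts satisfies

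$$f_j(\omega)=g_j(\omega)\qquad(j=0,2,4).\tag{3}$$

If the input is accepted, pad an accepting run on a word with equal tracks.

Conversely, delete the padding from $\omega$. Reverse the word if necessary, so that the initial transition does not come after the final one. Both steps preserve (3). The first letter must be the initial transition, since otherwise the equation for $j=2$ would make it a self-loop. Likewise, the last letter is the final transition. The same equation now says that each target is the next source. So $\omega$ is an accepting run, and the equation for $j=4$ says that the tracks are equal.

**Step 2: A request system for each balanced $\pi$.** Take two copies of $H_h$ that share only the root, which now has 12 requests.

In each copy, add types $D_i(b)$ with supply $\pi(b)$, for $0\le i\le4$ and $b\in\Sigma$. Attach the set $\{D_i(b)\mid b\in\Sigma\}$ at $i$ on level $h$. Add the requests $D_i(b)\to_iD_{i+1}(b)$ for $i<4$.

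For $j\in\{0,2,4\}$, add types $Q_j(a)$ with supply $\pi_j(a)$, common to both copies. In the first copy, add the request $D_j(b)\to_jQ_j(f_j(b))$ whenever $f_j(b)\ne\varepsilon$. In the second copy, do the same with $g_j$. Finally, give $Q_j(a)$ two link-$j$ requests, one for the type $Out_j^h$ of each copy.

We show that this system has a fitting realization exactly when some word with letter counts $\pi$ satisfies (3).

**Step 3: From a realization to a word.** By Lemmas 5 and 6, each cell of level $h$ in either copy contains one $D_i$-node for each $i$. By Lemma 5(3), the five nodes of a cell have the same letter. Reading the cells in lexicographic order gives words $\omega$ and $\omega'$ for the two copies. Both have letter counts $\pi$.

Fix $j\in\{0,2,4\}$. In the first copy, a cell $w$ whose letter has $f_j$-image $a$ selects a node of type $Q_j(a)$. By Lemma 5(1), that node leads back to $out_j(w)$. So different cells select different nodes, and together they exhaust the supply $\pi_j(a)$. The same holds in the second copy.

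The $Q_j$-nodes therefore give a symbol-preserving bijection between the positions of $f_j(\omega)$ and those of $g_j(\omega')$. Suppose that two of these nodes appeared in opposite orders in the two copies. By Definition 3, one copy would contain a $j$-path from the first node to the second, and the other copy would contain a $j$-path back. This would be a $j$-cycle.

Hence the bijection preserves order, and $f_j(\omega)=g_j(\omega')$. The case $j=0$ gives $\omega=\omega'$, so (3) holds.

**Step 4: From a word to a realization.** Take two copies of $\Gamma_h$ with a common root, and place the letters of $\omega$ in their cells in lexicographic order. Use one $Q_j$-node for each position of the word $f_j(\omega)=g_j(\omega)$. This answers all requests within the supply.

Each node meets at most two links, and they are consecutive, so it again suffices to exclude $i$-cycles. By Lemma 7, an $i$-path that passes through a copy of $\Gamma_h$ from one cell of level $h$ to another advances strictly in $<_i$. The $D$-nodes within a cell form a chain. Thus an $i$-cycle would have to contain a $Q$-node.

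Only one of $i-1$ and $i$ is even, so all $Q$-nodes of the cycle would have the same index $j$. Between consecutive $Q_j$-nodes, the cycle passes through one of the two copies. In either copy, it advances strictly and in the same direction through the positions of $f_j(\omega)$. This is impossible.

**Step 5: Running time.** Each system has polynomially many types and total supply $2^{\nu^{O(1)}}$. Lemma 2 gives a model of size $2^{\nu^{O(1)}}$ and a formula $\theta_{n,3}$ of length $O(\log\nu)$. The assumed algorithm decides this instance in time $2^{\nu^{O(1)}}$. There are at most $(2^h+1)^{|\Sigma|}=2^{\nu^{O(1)}}$ vectors $\pi$ to try. Hence the language belongs to EXP. □

## 6. Concluding Remarks

We have determined the worst-case size of CTL model updates that keep all states and labels. For a fixed specification, an admissible update of this kind can be found in linear time whenever one exists. As a function of the specification, the number of states that must be modified is singly exponential with at most two eventualities and doubly exponential with three.

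Two questions remain open.

- *Kinds of eventualities.* Theorem 1 counts existential and universal eventualities together, while Theorem 2 uses three universal ones. We do not know whether two universal eventualities, combined with existential ones, already force a doubly exponential update.
- *A limited allowance of new states.* Theorem 2 compares updates with no new states to updates with an unrestricted supply. It remains to determine how the worst-case size falls as a bounded number of applications of PU3 or PU4 is permitted.
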